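\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}

\title{A short proof of the linear rates of asymptotic regularity\\ for Halpern-type iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We derive the linear rates of asymptotic regularity of Cheval and Leu\c{s}tean, with the same or better constants,
from one short induction. No lemma on real sequences is used, and the Halpern-type proximal point algorithm needs no
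analysis of its own: paired with its step sizes, it is an ordinary Halpern iteration in a product space.
\end{abstract}

\section{Introduction}

Cheval and Leu\c{s}tean obtained in \cite{CheLeu23} linear rates of asymptotic regularity, in $W$-hyperbolic spaces,
for the sequential averaging method (SAM), the alternative iterative method and the Halpern-type abstract proximal
point algorithm. Their main results are \cite[Propositions~3.3 and~3.9]{CheLeu23}. For each iteration, they derive a
recurrence for $d(x_n,x_{n+1})$ and bring it to the form required by a lemma of Sabach and Shtern
\cite[Lemma~3]{SabSht17}. For the proximal point algorithm the mapping changes at every step, which puts an extra
error term in the recurrence. Families of mappings are treated in the same way in \cite{Che23,FirLeu25}.

In normed spaces, Chen \cite[Propositions~1 and~B.2]{Chen26} recently gave a short analysis of the Halpern iteration
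and of SAM, viewed as Picard steps for a slowly changing contraction. There, too, the recurrence is solved by a
separate numerical lemma. Tight recursive bounds for the Halpern iteration in normed spaces can be found in
\cite{ConCom23,BraComLee26}.

Our only tool is the following theorem. The terminology is recalled in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $C$ be a convex subset of a $W$-hyperbolic space and $E\subseteq C$. Let $f:E\to C$ be a $\rho$-contraction and
$V:E\to C$, $U:C\to C$ be nonexpansive. Suppose that $(x_n)$ in $E$ and $(t_n)$ in $(0,1]$ satisfy, for all $n\in\N$,
\begin{equation}\label{eq:hyp}
x_{n+1}=U\big(t_nf(x_n)+(1-t_n)Vx_n\big)
\quad\text{and}\quad
0\le \frac1{t_{n+1}}-\frac1{t_n}\le\frac{1-\rho}{2}.
\end{equation}
If $D$ is an upper bound on $d(x_0,x_1)$ and on all $d(f(x_n),Vx_n)$, then, for all $n\in\N$,
\begin{equation}\label{eq:concl}
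d(x_n,x_{n+1})\le \frac{Dt_n}{t_0}
\quad\text{and}\quad
d(x_n,UVx_n)\le \frac{Dt_n}{t_0}+Dt_n.
\end{equation}
\end{theorem}

Two observations account for the simplification.
\begin{enumerate}
\item If $d(x_n,x_{n+1})$ is measured against the weight $t_n$ itself, there is no recurrence to solve. Lowering the
weight by $\delta$ costs $\delta$, while the contraction gains at least $2\delta$, so the bound also drops by $\delta$.
This proves Theorem~\ref{thm:main} directly from the axioms, without any computation with the explicit parameters.
\item The step sizes $\gamma_n=\frac{n+2}{n+1}$ of the proximal point algorithm are themselves a Halpern iteration
on the real line, with the same weights as $(x_n)$. The pairs $(x_n,\gamma_n)$ then form a Halpern iteration of a
\emph{single} nonexpansive mapping, and the extra error term never appears.
\end{enumerate}

The comparison of consecutive iterates in the first point is classical (see, for example, \cite{Xu04}), and we arrange
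it through a family of contractions, as Chen does. The induction is a streamlined relative of the one behind Sabach and
Shtern's lemma. A bound proportional to the weight occurs in the optimal Halpern scheme of
\cite{ConCom23,BraComLee26}, and a condition on the increments of $1/t_n$ is used, for another purpose, in
\cite[Assumption~2.10]{BarGuiBehSan26}. We have not found the second observation in the literature, although turning a
parameter into a coordinate is a standard device for nonautonomous systems, and other reductions between
Halpern-type iterations are given in \cite{LeuNic17,CheKohLeu23}.

\section{Preliminaries}\label{sec:prelim}

Let $(X,d)$ be a metric space with a mapping $W:X\times X\times[0,1]\to X$, whose value $W(x,y,\lambda)$ is denoted by
$(1-\lambda)x+\lambda y$. Following Kohlenbach \cite{Koh05}, $X$ is called $W$-hyperbolic if, for all $x,y,z,w\in X$
and $\lambda,\mu\in[0,1]$,
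$$
\begin{array}{ll}
\text{(W1)} & d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)} & d(W(x,y,\lambda),W(x,y,\mu))=\abs{\lambda-\mu}d(x,y),\\[1mm]
\text{(W3)} & W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)} & d(W(x,z,\lambda),W(y,w,\lambda))\le(1-\lambda)d(x,y)+\lambda d(z,w).
\end{array}
$$
Taking $z=y$ in (W1) gives $W(x,y,1)=y$. A nonempty subset of $X$ is convex if it is closed under $W$. A mapping is
nonexpansive if it is $1$-Lipschitz, and a $\rho$-contraction if it is $\rho$-Lipschitz with $\rho\in[0,1)$.

We need two standard facts.

\begin{lemma}\label{lem:basic}
Let $X$ be a $W$-hyperbolic space.
\begin{enumerate}
\item[(i)] Let $C\subseteq X$ be convex, $p\in C$ and $M>0$. The ball $B=\{y\in C\mid d(y,p)\le M\}$ is convex and has
diameter at most $2M$. If $g:C\to C$ is $r$-Lipschitz, $r\in[0,1]$, and $d(g(p),p)\le(1-r)M$, then $g(B)\subseteq B$.
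\item[(ii)] For $L>0$, the space $X\times\R$ is $W$-hyperbolic for the metric $d(y,z)+L\abs{a-b}$ between $(y,a)$ and
$(z,b)$ and for coordinatewise convex combinations.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Convexity follows from (W1) and the bound on the diameter from the triangle inequality. For $y\in B$, we have
$d(g(y),p)\le rM+d(g(p),p)\le M$.

(ii) (W3) holds in each coordinate. For the other axioms, add the axiom for $X$ to $L$ times the axiom for $\R$.
\end{proof}

A function $\Phi:\N\to\N$ is a rate of asymptotic regularity of $(x_n)$ if $d(x_n,x_{n+1})\le\frac1{k+1}$ for all
$k\in\N$ and $n\ge\Phi(k)$. Rates of $T$-asymptotic and $(T_n)$-asymptotic regularity are defined in the same way, with
$d(x_n,Tx_n)$ and $d(x_n,T_nx_n)$ in place of $d(x_n,x_{n+1})$. We write $\N^*=\N\setminus\{0\}$.

\section{Linear rates of ($T$-)asymptotic regularity}

We first prove the theorem and then read off the rates for each iteration.

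\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\in[0,1]$ and $y\in E$, put $S_ty=U(tf(y)+(1-t)Vy)$, so that $x_{n+1}=S_{t_n}x_n$. By (W4) and (W2), respectively,
\begin{equation}\label{eq:St}
S_t \text{ is } (1-(1-\rho)t)\text{-Lipschitz}
\quad\text{and}\quad
d(S_tx_n,S_sx_n)\le D\abs{t-s}.
\end{equation}
Let $K=D/t_0\ge D$. We claim that $d(x_n,x_{n+1})\le Kt_n$, which is true for $n=0$. Assume it for $n$ and let
$\delta=t_n-t_{n+1}$. The condition on the weights says that $0\le2\delta\le(1-\rho)t_nt_{n+1}$. Hence, by \eqref{eq:St},
\begin{align*}
d(x_{n+1},x_{n+2})
&\le d(S_{t_n}x_n,S_{t_{n+1}}x_n)+d(S_{t_{n+1}}x_n,S_{t_{n+1}}x_{n+1})\\
&\le K\delta+(1-(1-\rho)t_{n+1})Kt_n\\
&\le K\delta+K(t_n-2\delta)=Kt_{n+1}.
\end{align*}
This proves the first bound. The second follows because, by \eqref{eq:St}, $UVx_n=S_0x_n$ lies within $Dt_n$ of $x_{n+1}$.
\end{proof}

From here on, $X$ is a $W$-hyperbolic space and $C\subseteq X$ is convex. In
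Subsections~\ref{sec:halpern}--\ref{sec:aim}, $T:C\to C$ is nonexpansive and $p$ is a fixed point of $T$. The
parameters $\alpha_n$ of \cite{CheLeu23} are related to our weights by $\alpha_n=1-t_n$.

\subsection{Halpern iteration}\label{sec:halpern}

Given $x,u\in C$, the iteration of Halpern \cite{Hal67} is
\[
x_0=x,\qquad x_{n+1}=t_nu+(1-t_n)Tx_n.
\]

\begin{proposition}\label{prop:halpern}
Let $M\in\N^*$ with $M\ge\max\{d(x,p),d(u,p)\}$. If $t_0=1$ and $0\le\frac1{t_{n+1}}-\frac1{t_n}\le\frac12$ for all
$n\in\N$, then, for all $n\in\N$,
\[
d(x_n,x_{n+1})\le2Mt_n\quad\text{and}\quad d(x_n,Tx_n)\le4Mt_n.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:basic}(i), the points $u$, $x_n$, $Tx_n$ lie in $B$. Use Theorem~\ref{thm:main} with $E=C$,
$f\equiv u$, $\rho=0$, $U=\Id$, $V=T$ and $D=2M$.
\end{proof}

For $t_n=\frac2{n+2}$, this gives the rates $4M(k+1)-2$ and $8M(k+1)-2$ of \cite[Corollary~3.4]{CheLeu23}. For
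$t_n=\min\{1,\frac2{n+1}\}$, it gives $4M(k+1)-1$ and $8M(k+1)-1$, which halves the leading constants of
\cite[Proposition~3.1]{CheLeu23}.

\subsection{Sequential averaging method}\label{sec:sam}

Let $x\in C$ and $f:C\to C$ be a $\rho$-contraction. SAM, studied by Xu \cite{Xu04} and by Sabach and Shtern
\cite{SabSht17}, is the iteration
\[
x_0=x,\qquad x_{n+1}=t_nf(x_n)+(1-t_n)Tx_n.
\]

\begin{proposition}\label{prop:sam}
Let $M\in\N^*$ with $M\ge\max\left\{d(x,p),\frac{d(p,f(p))}{1-\rho}\right\}$, let $J\ge\frac2{1-\rho}$ and
$t_n=\frac2{(1-\rho)(n+J)}$. Then, for all $n\in\N$,
\begin{equation}\label{eq:sam}
d(x_n,x_{n+1})\le\frac{2MJ}{n+J}
\quad\text{and}\quad
d(x_n,Tx_n)\le\frac{2MJ}{n+J}+\frac{4M}{(1-\rho)(n+J)}.
\end{equation}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:basic}(i), the points $x_n$, $f(x_n)$, $Tx_n$ lie in $B$. Moreover, $t_n\in(0,1]$,
$\frac1{t_{n+1}}-\frac1{t_n}=\frac{1-\rho}2$ and $\frac{t_n}{t_0}=\frac J{n+J}$. Use Theorem~\ref{thm:main} with $E=C$,
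$U=\Id$, $V=T$ and $D=2M$.
\end{proof}

Take $J=2q$, where $q=\ceil{\frac1{1-\rho}}$. Since $J\le\frac J{1-\rho}$, \eqref{eq:sam} implies
\[
d(x_n,x_{n+1})\le\frac{2MJ}{(1-\rho)(n+J)}
\quad\text{and}\quad
d(x_n,Tx_n)\le\frac{2M(J+2)}{(1-\rho)(n+J)},
\]
which is \cite[Proposition~3.3]{CheLeu23}. It also yields the rates of asymptotic and $T$-asymptotic regularity
\begin{equation}\label{eq:sam-rates}
\Phi(k)=4Mq(k+1)-2q\quad\text{and}\quad\Phi^*(k)=8Mq(k+1)-2q.
\end{equation}
The rates in \cite{CheLeu23} have $4Mq^2$ and $4Mq^2+4Mq$ in place of $4Mq$ and $8Mq$.

\subsection{Alternative iterative method}\label{sec:aim}

With $x$ and $f$ as above, the alternative iterative method \cite{ColLeuLopMar11} applies $T$ after averaging:
\[
x_0=x,\qquad x_{n+1}=T\big(t_nf(x_n)+(1-t_n)x_n\big).
\]
This is the iteration in \eqref{eq:hyp} with $U=T$ and $V=\Id$. Again $UV=T$, and $x_n$, $f(x_n)$ lie in $B$ by
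Lemma~\ref{lem:basic}(i). Thus, under the hypotheses of Proposition~\ref{prop:sam}, Theorem~\ref{thm:main} with $D=2M$
gives \eqref{eq:sam} and \eqref{eq:sam-rates} for this iteration as well.

\subsection{Halpern-type abstract proximal point algorithm}

Let $T_n:X\to X$, $n\in\N$, be nonexpansive mappings with a common fixed point $p$, and let $x,u\in X$. Sipo\c{s}
\cite{Sip22} introduced the iteration
\[
x_0=x,\qquad x_{n+1}=t_nu+(1-t_n)T_nx_n.
\]
As in \cite[Proposition~3.9]{CheLeu23}, we take
\[
t_n=\frac2{n+2},\qquad\gamma_n=1+\frac1{n+1},\qquad M\in\N^*\text{ with }M\ge\max\{d(x,p),d(u,p)\},
\]
and assume condition (C1) of \cite{LeuNicSip18}: for all $y\in X$ and $m,n\in\N$,
\begin{equation}\label{eq:C1}
d(T_ny,T_my)\le\frac{\abs{\gamma_n-\gamma_m}}{\gamma_n}\,d(y,T_ny).
\end{equation}
Nonexpansiveness is not an added hypothesis. It is used in the proof of \cite[Lemma~3.7]{CheLeu23}, and the result
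fails without it, as $X=\R$, $T_ny=2y$, $x=u=1$ shows.

Let $B$ be the closed ball of center $p$ and radius $M$. By Lemma~\ref{lem:basic}(i), every $T_n$ maps $B$ into
itself and $(x_n)$ stays in $B$. Give $X\times\R$ the metric
\[
\hat d\big((y,a),(z,b)\big)=d(y,z)+2M\abs{a-b}.
\]
As the $\gamma_n$ are distinct, we can define one mapping on $E=B\times\{\gamma_n\mid n\in\N\}$ by
\[
\hat T(y,\gamma_n)=(T_ny,1).
\]

\begin{lemma}\label{lem:lift}
$\hat T$ is nonexpansive, and $\hat x_n=(x_n,\gamma_n)$ is its Halpern iteration with anchor $\hat u=(u,\frac32)$, that is,
$\hat x_{n+1}=t_n\hat u+(1-t_n)\hat T\hat x_n$.
\end{lemma}
\begin{proof}
Let $y,z\in B$. As $\gamma_n\ge1$ and $d(y,T_ny)\le2M$, \eqref{eq:C1} gives
\[
d(T_ny,T_mz)\le d(T_ny,T_my)+d(y,z)\le2M\abs{\gamma_n-\gamma_m}+d(y,z).
\]
So $\hat T$ is nonexpansive. The first coordinate of the claimed equality is the definition of $x_{n+1}$. The second is
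$\gamma_{n+1}=1+\frac{t_n}2$, which holds because both sides equal $1+\frac1{n+2}$.
\end{proof}

\begin{proposition}\label{prop:happa}
For all $m,n\in\N$,
\[
d(x_n,x_{n+1})\le\frac{6M}{n+2},\qquad d(x_n,T_nx_n)\le\frac{10M}{n+2},\qquad d(x_n,T_mx_n)\le\frac{20M}{n+2}.
\]
\end{proposition}
\begin{proof}
In each of the pairs $\hat x_0,\hat x_1$ and $\hat u,\hat T\hat x_n$, the first coordinates lie in $B$ and the second
coordinates differ by $\frac12$. By Lemmas~\ref{lem:basic}(ii) and~\ref{lem:lift}, Theorem~\ref{thm:main} therefore
applies in $C=X\times\R$ with $f\equiv\hat u$, $\rho=0$, $U=\Id$, $V=\hat T$ and $D=3M$. It gives
\[
d(x_n,x_{n+1})\le\hat d(\hat x_n,\hat x_{n+1})\le\frac{6M}{n+2},
\qquad
d(x_n,T_nx_n)+\frac{2M}{n+1}=\hat d(\hat x_n,\hat T\hat x_n)\le\frac{12M}{n+2},
\]
and the first two bounds follow. Finally, $\abs{\gamma_n-\gamma_m}\le1\le\gamma_n$, so \eqref{eq:C1} and the triangle
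inequality give $d(x_n,T_mx_n)\le2d(x_n,T_nx_n)$.
\end{proof}

These are exactly the bounds of \cite[Proposition~3.9]{CheLeu23}. Consequently, $6M(k+1)-2$, $10M(k+1)-2$ and
$20M(k+1)-2$ are rates of asymptotic, $(T_n)$-asymptotic and $T_m$-asymptotic regularity, respectively, which is
\cite[Proposition~3.10]{CheLeu23}.

\subsection{Resolvents of monotone operators and of convex functions}

The two applications in \cite{CheLeu23} are instances of Proposition~\ref{prop:happa}. In the first, $X$ is a Hilbert
space and $T_n=(\Id+\gamma_nA)^{-1}$, where $A$ is a maximally monotone operator with a zero $p$. In the second, $X$ is a
complete CAT(0) space and
\[
T_ny=\operatorname{argmin}_{z\in X}\Big(h(z)+\frac1{2\gamma_n}d^2(y,z)\Big),
\]
where $h:X\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, with a minimizer $p$. In both cases the
mappings $T_n$ are nonexpansive and fix $p$ (see \cite{BauCom17} and \cite{Jos95}), and they satisfy \eqref{eq:C1} by
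\cite[Propositions~3.10, 3.17 and~3.21]{LeuNicSip18}. Hence the three rates above hold for both algorithms.

\end{document}
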